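# LIPSCHITZ SELECTIONS OF THE SOLUTION MAP IN NONSQUARE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Sznajder and Gowda showed that, in certain square piecewise affine complementarity problems, an everywhere defined Lipschitzian solution map is single-valued. We treat problems that need be neither square nor polyhedral. For horizontal problems over products of polyhedral, second-order, and semidefinite cones, the solution map is everywhere defined and Lipschitzian if and only if every solution lies on a single-valued local branch, all branches having a common Lipschitz constant. A local version holds for nonlinear problems. For the full class of piecewise affine functions considered by Sznajder and Gowda, we determine exactly the dimensions in which the equivalence holds.*

## 1 Introduction

This paper concerns the structure that Lipschitz continuity forces on the solution map of a complementarity problem. Murthy, Parthasarathy, and Sabatini [13] proved that an everywhere defined Lipschitzian solution map of a linear complementarity problem is single-valued. Sznajder and Gowda [15] extended this to the map

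$$q\mapsto \mathcal S(q):=\{z\in Z:\ Lz=q\},\qquad q\in\mathbb R^l, \tag{1}$$

where $L$ is a matrix and $Z$ is the zero set of a suitable piecewise affine function. Their theorem requires the system to be *square*, that is, $l=\dim Z$. They asked about nonsquare horizontal problems and observed that uniqueness fails there.

Related uniqueness theorems are due to Gowda and Sznajder [10] for affine variational inequalities and, locally, to Dontchev and Rockafellar [8]. Nonpolyhedral versions were obtained for second-order cone and semidefinite programs at local minimizers [4], [5], and then by Ma and Sun [12] for generalized equations over $C^2$-cone reducible sets. These all concern square systems.

Ralph [14] studied homotopy methods for nonsquare horizontal problems with Lipschitzian solution maps. Continuous selections are known to exist when a map with the Aubin property has locally convex values [7], and under Clarke's full rank condition [1]; see also [11] for parametric variational inequalities. Neither convexity nor the rank condition follows from the Lipschitzian property (Section 4.1).

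Our aim is to find what replaces uniqueness when the system is not square. We show that a Lipschitzian solution map is made up of uniformly Lipschitz single-valued local branches, one through every solution. This holds for any number of equations when $Z$ is the graph of the normal cone map of a convex set $C$, provided that $C$ and its normal cones are $C^2$-cone reducible. The result is global when $C$ is a cone or a polyhedron (Theorem 3). In general it is local, and then the equations may be nonlinear (Theorem 4). For the whole class of functions in [15], the equivalence survives in underdetermined systems exactly when $l\le 2$ (Theorems 3 and 5).

The contribution lies in the nonsquare case: for square generalized equations, [12] needs no assumption on the normal cones. From [12] we borrow a change of variables (Lemma 1) and the idea of deducing injectivity from a degree equal to $\pm1$. Our main tools are a construction valid for every closed convex cone (Lemma 4) and an induction over tangent cones (Lemma 6).

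## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathbb S^{l-1}$ for the unit sphere of $\mathbb R^l$, where $l\ge1$. For a closed convex set $C$, $\Pi_C$ is the projection onto $C$ and $N_C$ is its normal cone map. The polar of a cone $K$ is $K^\circ$. For a closed convex cone $K$,

$$\operatorname{gph}N_K=\{(x,y):x\in K,\ y\in K^\circ,\ \langle x,y\rangle=0\}.$$

The tangent cone $T_Z(z)$ of a closed set $Z$ consists of the limits of $(z_j-z)/t_j$ with $z_j\in Z$ and $t_j\downarrow0$. For a closed cone $T$, not necessarily convex, $\operatorname{lin}T$ is the subspace $\{v:T+\mathbb Rv\subseteq T\}$. *Homogeneous* always means positively homogeneous.

Let $Z\subseteq\mathbb R^\nu$ be nonempty and closed, let $G:\mathbb R^\nu\to\mathbb R^l$ be $C^1$, and put $\mathcal S(q)=\{z\in Z:G(z)=q\}$. The map $\mathcal S$ is *Lipschitzian* if, for some $\kappa$,

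$$\mathcal S(q)\subseteq \mathcal S(q')+\kappa|q-q'|\mathbb B$$

for all $q,q'$ in its domain. We call $G$ *regular on $Z$ at $\bar z$* if, for some $\kappa$,

$$\operatorname{dist}(z,\mathcal S(q))\le\kappa|q-G(z)| \tag{2}$$

for all $z\in Z$ near $\bar z$ and all $q$ near $G(\bar z)$. This is equivalent to the *Aubin property* of $\mathcal S$ at $(G(\bar z),\bar z)$ [9, Section 3E].

Inequality (2) holds for all $z\in Z$ and all $q$ exactly when $\mathcal S$ is nonempty-valued and Lipschitzian. If $Z$ is a cone and $G$ is linear, this follows by scaling from regularity at $0$, and we say that $G$ is *regular on $Z$*.

A *selection through* $z\in Z$ is a map $\sigma$, defined on a neighborhood of $G(z)$, such that $\sigma(q)\in\mathcal S(q)$ and $\sigma(G(z))=z$.

The *branching number* of a polyhedral subdivision is the largest number of cells sharing a face of codimension two. We call $\psi:\mathbb R^\nu\to\mathbb R^k$ *admissible* if it is piecewise affine on a subdivision with branching number at most four and, for some matrix $R$,

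$$\psi(z+Rr)=\psi(z)+r\quad\text{for all } z,r. \tag{3}$$

These are the hypotheses (a)–(c) of [15] in an equivalent form. We shall use two known results.

**Theorem 1** ([15, Theorem 3]) *Let $Z=\psi^{-1}(0)$ with $\psi$ admissible, and let $l=\nu-k$. The map (1) is nonempty-valued and Lipschitzian if and only if $\mathcal S(q)$ is a singleton for every $q$.*

**Theorem 2** (Lyusternik–Graves; see [9, Section 3F]) *If two $C^1$ maps have the same derivative at $\bar z\in Z$ and one is regular on $Z$ at $\bar z$, then so is the other.*

Call $(Z,z)$ and $(Z',z')$ *$C^r$-equivalent* if a $C^r$ diffeomorphism between neighborhoods of $z$ and $z'$ sends $z$ to $z'$ and, within these neighborhoods, $Z$ onto $Z'$. A closed convex set $C$ is *$C^2$-cone reducible* if each $(C,x)$ with $x\in C$ is $C^2$-equivalent to $(D,0)$ for a closed convex cone $D$. The usual definition [2, Definition 3.135] implies this one [12, Lemma 2.8].

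A nonempty closed set $Z\subseteq\mathbb R^{2p}$ will be called a *complementarity set* if each $(Z,z)$ with $z\in Z$ is $C^1$-equivalent to $(\operatorname{gph}N_K,0)$ for a closed convex cone $K\subseteq\mathbb R^p$, which may depend on $z$.

**Lemma 1** *If a nonempty closed convex set $C$ and all its normal cones are $C^2$-cone reducible, then $\operatorname{gph}N_C$ is a complementarity set. This applies to finite products of polyhedra, second-order cones, and positive semidefinite cones.*

**Proof.** Let $\bar y\in N_C(\bar x)$, and let $h$ reduce $(C,\bar x)$ to $(D,0)$. After a linear change, $h'(\bar x)=I$, so that $D^\circ=N_C(\bar x)$. The $C^1$ diffeomorphism

$$(x,y)\mapsto\big(h(x),\,h'(x)^{-T}y\big)$$

carries $(\operatorname{gph}N_C,(\bar x,\bar y))$ to $(\operatorname{gph}N_D,(0,\bar y))$. Interchanging the two variables gives $(\operatorname{gph}N_{D^\circ},(\bar y,0))$. The same construction, applied to a reduction of $(D^\circ,\bar y)$, leads to $(\operatorname{gph}N_K,0)$ for some $K$.

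Polyhedra and second-order cones are clearly reducible, and so are semidefinite cones [2, Example 3.140]. Their normal cones are polyhedral or are linear copies of cones of the same kinds. Reducibility is preserved by products. ∎

## 3 The main result

Throughout this section, $Z\subseteq \mathbb R^\nu$ is either a complementarity set, with $\nu=2p$, or the zero set of an admissible $\psi$, with $p:=\nu-k$. In both cases $p$ is the dimension of $Z$. Put

$$d:=p-l,$$

so that the square case is $d=0$. We consider two hypotheses.

**(A)** $Z$ is a complementarity set, and $l$ is arbitrary.

**(B)** $Z$ is the zero set of an admissible function, and either $l\le2$ or $d\le0$.

**Theorem 3** *Assume (A) or (B), and let $Z$ be a cone or a finite union of polyhedra. For the map (1), the following are equivalent:*

*(i) $\mathcal S$ is nonempty-valued and Lipschitzian on $\mathbb R^l$.*

*(ii) For some $\gamma$, there is a $\gamma$-Lipschitz selection through every point of $Z$.*

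*If these hold, then $d\ge0$. If moreover $Z$ is a cone, then $\mathcal S$ has a homogeneous Lipschitz selection defined on all of $\mathbb R^l$, and $\mathcal S$ coincides with it when $d=0$.*

The proof needs five lemmas. The first two do not use the restrictions on $l$ and $d$ in (B).

**Lemma 2** *Let $z\in Z$, $T=T_Z(z)$, and $W=\operatorname{lin}T$.*

*(a) There is a $C^1$-equivalence $\Theta$ from $(T,0)$ to $(Z,z)$ with $\Theta'(0)=I$. The cone $T$ is a set of the same kind as $Z$, with the same $p$. If $Z$ is a complementarity set, then $T$ is an invertible linear image of some $\operatorname{gph}N_K$.*

*(b) Some linear map $\rho:\mathbb R^\nu\to\mathbb R^p$ restricts to a bijection of $T$ onto $\mathbb R^p$ whose inverse $\pi$ is Lipschitz and homogeneous. Moreover, $\pi(\xi+\rho v)=\pi(\xi)+v$ for $v\in W$.*

*(c) If $w\in T\setminus W$, then $\dim\operatorname{lin}T_T(w)>\dim W$.*

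**Proof.** (a) If $\Theta_0$ carries $(\operatorname{gph}N_K,0)$ to $(Z,z)$, then $T=\Theta_0'(0)\operatorname{gph}N_K$, and we take $\Theta=\Theta_0\circ\Theta_0'(0)^{-1}$. Every point of $T$ can be scaled into the domain of $\Theta$, so $T$ is a complementarity set.

In the admissible case, $\Theta$ is a translation and $T$ is the zero set of the directional derivative $\psi'(z;\cdot)$. This function satisfies (3), and its cells are the tangent cones of the cells containing $z$. It is therefore admissible.

(b) On $\operatorname{gph}N_K$, take $\rho(x,y)=x+y$ and $\pi=(\Pi_K,\Pi_{K^\circ})$. In the admissible case, $R$ is injective by (3). Take $\rho$ with kernel $\operatorname{ran}R$, and let $J$ be a linear right inverse of $\rho$. Then (3) gives $\pi(\xi)=J\xi-R\psi'(z;J\xi)$. Homogeneity and the translation formula hold because $\rho$ is linear and injective on $T$.

(c) Let $h=\lim(z_j-w)/t_j$ with $z_j\in T$. For $\alpha\in\mathbb R$ and $v\in W$, the points $(1+\alpha t_j)z_j+t_jv$ eventually lie in $T$. Thus $h+\alpha w+v\in T_T(w)$, and $\operatorname{lin}T_T(w)\supseteq W+\mathbb Rw$. ∎

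**Lemma 3** *Let $\bar z\in Z$, $T=T_Z(\bar z)$, and $L=G'(\bar z)$.*

*(a) $G$ is regular on $Z$ at $\bar z$ if and only if $L$ is regular on $T$.*

*(b) For $(Z,G)$, there are selections with a common Lipschitz constant through all points near $\bar z$ if and only if the same is true for $(T,L)$ at all points of $T$.*

*(c) If $L:T\to\mathbb R^l$ is a bi-Lipschitz bijection, then $G$ is a bi-Lipschitz map from a neighborhood of $\bar z$ in $Z$ onto an open set.*

**Proof.** Using $\Theta$, replace $(Z,G)$ by $(T,L+e)$, where $e=G\circ\Theta-G(\bar z)-L$. Then $e$ is $C^1$ and $e'(0)=0$, so (a) follows from Theorem 2.

Given $\gamma$, choose an open neighborhood $U$ of $0$ on which $e$ has Lipschitz constant $1/(2\gamma)$. Let $\sigma$ be a $\gamma$-Lipschitz selection for $L$ through $z\in T\cap U$. Near $Lz$, the map

$$(L+e)\circ\sigma=\mathrm{id}+e\circ\sigma$$

is a $\frac12$-Lipschitz perturbation of the identity. By the contraction principle, it has a $2$-Lipschitz local inverse $\tau$, defined near $Lz+e(z)$. Then $\sigma\circ\tau$ is a $2\gamma$-Lipschitz selection for $L+e$ through $z$.

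The roles of $L$ and $L+e$ can be exchanged, and selections for $L$ can be rescaled without changing their constants. This proves (b). Taking $\sigma=(L|_T)^{-1}$ proves (c). ∎

For a map $g$ into $\mathbb R^l$, an *acute map* is a continuous map $s$ from $\mathbb S^{l-1}$ into the domain of $g$ such that $\langle u,g(s(u))\rangle>0$ for every $u$.

**Lemma 4** *Let $K$ be any closed convex cone, and let $L$ be regular on $T=\operatorname{gph}N_K$. Then $L|_T$ has an acute map.*

**Proof.** For $u\in\mathbb S^{l-1}$, write $L^Tu=(a,b)$ and put

$$x=x(u)=\Pi_K(a),\qquad \hat y=\Pi_{N_K(x)}(b).$$

Apply (2) at $(x,0)\in T$ with $q=L(x,0)+tu$, where $t>0$. We obtain $(x_t,y_t)\in T$ such that

$$|(x_t-x,y_t)|\le\kappa t,\qquad \langle a,x_t-x\rangle+\langle b,y_t\rangle=t.$$

Let $(h,y)$ be a cluster point of $(x_t-x,y_t)/t$ as $t\downarrow0$. Since $y_t/t\in N_K(x_t)$, we have $y\in N_K(x)$, and hence $\langle b-\hat y,y\rangle\le0$. Since $a-x\in N_K(x)$, we have $\langle a-x,h\rangle\le0$. Therefore

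$$1=\langle a,h\rangle+\langle b,y\rangle\le\langle x,h\rangle+\langle\hat y,y\rangle\le\kappa\,|(x,\hat y)|.$$

It follows that $\langle u,L(x,\hat y)\rangle=|x|^2+|\hat y|^2\ge\kappa^{-2}$. Thus the sets

$$\Sigma(u)=\{(x(u),y):\ y\in N_K(x(u)),\ |y|\le\|L\|,\ \langle u,L(x(u),y)\rangle\ge\kappa^{-2}\}$$

are nonempty. They are convex subsets of $T$, and $\Sigma$ has compact graph. By Cellina's approximation theorem [3], every neighborhood of the graph of such a map contains the graph of a continuous map $s_0$ defined on $\mathbb S^{l-1}$.

Let $r(x,y)=(\Pi_K(x+y),\Pi_{K^\circ}(x+y))$, which is a retraction onto $T$. The set $\{(u,z):\langle u,Lr(z)\rangle>0\}$ is an open neighborhood of the graph of $\Sigma$. Choose $s_0$ for this neighborhood and put $s=r\circ s_0$. ∎

**Lemma 5** *Let $g:\mathbb R^j\to\mathbb R^l$ be Lipschitz, homogeneous, and open, with $g^{-1}(0)=\{0\}$. Then $j\ge l$. If $g$ has an acute map, then $j=l$ and $\deg g=\pm1$. If $l\le2$, then $j=l$.*

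**Proof.** The map $g$ is onto and Lipschitz, so $j\ge l$.

Let $s$ be an acute map. It avoids $0$, and $g\circ s$ is homotopic along segments in $\mathbb R^l\setminus\{0\}$ to the inclusion of $\mathbb S^{l-1}$. If $j>l$, then $s$ is null-homotopic in $\mathbb R^j\setminus\{0\}$. The inclusion would then be null-homotopic, which is false. Hence $j=l$. Extending $s$ homogeneously, we get $\deg g\cdot\deg s=1$.

If $l=1$, surjectivity provides an acute map. Suppose that $l=2$ and $j\ge3$. As $\mathbb R^j\setminus\{0\}$ is simply connected, the polar angle of $g$ has a continuous real-valued branch there. This branch is constant along rays, so it attains a maximum. At a maximizer $g$ is not open, a contradiction. ∎

**Lemma 6** *Let $T$ be a cone satisfying (A) or (B), let $W=\operatorname{lin}T$, and let $L$ be regular on $T$.*

*(a) There are selections with a common Lipschitz constant through all points of $T$. There is also a homogeneous Lipschitz selection on $\mathbb R^l$.*

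*(b) If $T\cap\ker L\subseteq W$, then there is a linear map $E:\mathbb R^\nu\to\mathbb R^d$ such that $(L,E):T\to\mathbb R^p$ is a bi-Lipschitz bijection.*

**Proof.** We use downward induction on $\dim W$. When $T=W$, Step 1 is vacuous, and this starts the induction.

*Step 1: points outside $W$.* Let $w\in T\cap W^\perp$ with $|w|=1$. By Lemma 3(a), $L$ is regular on $T_T(w)$. By Lemma 2, the induction hypothesis applies to this cone. Lemma 3(b) then gives selections with a common constant through all points of $T$ near $w$.

By compactness, one constant serves for all such $w$. Scaling and translation by elements of $W$ extend this to all of $T\setminus W$.

To finish (a), it suffices to find a homogeneous Lipschitz selection $\sigma$. Indeed, $q\mapsto z+\sigma(q-Lz)$ is then a selection through any given $z\in W$.

*Step 2: $Lw=0$ for some $w\in T\setminus W$.* Step 1 gives a Lipschitz selection $\sigma_0$ through $w$, defined on a ball $\delta\mathbb B$. Put

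$$\sigma(q)=\frac{|q|}{\delta}\,\sigma_0\Big(\frac{\delta q}{|q|}\Big),\qquad\sigma(0)=0.$$

Then $\sigma(q)\in T$ and $L\sigma(q)=q$. The map $\sigma$ is Lipschitz because it is the homogeneous extension of a Lipschitz map on a sphere.

*Step 3: $V:=T\cap\ker L$ is contained in $W$.* Now $V=W\cap\ker L$ is a subspace. With $\rho$ and $\pi$ as in Lemma 2, put

$$X=(\rho V)^\perp\subseteq\mathbb R^p,\qquad g=L\circ\pi|_X.$$

Then $L\pi(\xi+\eta)=g(\xi)$ for $\xi\in X$ and $\eta\in\rho V$. The map $g$ is Lipschitz and homogeneous, and it vanishes only at $0$. By (2), for some $\kappa'$,

$$\operatorname{dist}(\xi,g^{-1}(q))\le\kappa'|q-g(\xi)|\quad\text{for all }\xi,q. \tag{4}$$

In particular, $g$ is open and onto.

We claim that $\dim X=l$. Under (B), this follows from Lemma 5 and $\dim X\le l+d$. Under (A), Lemmas 2(a) and 4 give an acute map $s$ for $L|_T$. Then $\Pi_X\circ\rho\circ s$ is acute for $g$, so Lemma 5 gives $\dim X=l$ and also $\deg g=\pm1$.

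Identify $\rho V$ with $\mathbb R^d$ and put $E=\Pi_{\rho V}\circ\rho$. Then

$$(L,E)\,\pi(\xi+\eta)=(g(\xi),\eta). \tag{5}$$

It remains to show that $g$ is injective. Once this is done, $g^{-1}$ is Lipschitz by (4), so (5) proves (b) and $\sigma=\pi\circ g^{-1}$ completes (a).

Under (B), relations (4) and (5) show that the square system $(L,E)$ on $T$ has a nonempty-valued Lipschitzian solution map. Theorem 1 gives injectivity.

Under (A), let $Y=X\cap\rho W$. The map $g$ is linear on $Y$, and $g(\xi+\eta)=g(\xi)+g(\eta)$ for $\eta\in Y$. If $Y=X$, then $g$ is a linear bijection. If $Y$ is a hyperplane of $X$ with normal $\xi_0$, surjectivity forces $g(Y)$ to be a hyperplane with $g(\xi_0)$ and $g(-\xi_0)$ strictly on opposite sides. Again $g$ is injective.

Finally, let $Y$ have codimension at least two. For $\xi\in X\setminus Y$ we have $\pi(\xi)\notin W$. Composing a selection from Step 1 with $\Pi_X\circ\rho$ gives a continuous local right inverse of $g$ through $\xi$. By invariance of domain, $g$ is a local homeomorphism at $\xi$.

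Since $X\setminus Y$ is connected, the local degree of $g$ is constant there. As $g$ is proper, each $q\notin g(Y)$ therefore has exactly $|\deg g|=1$ preimage. Such $q$ are dense. If two points had the same image, openness would produce an open set of values with at least two preimages. Hence $g$ is injective. ∎

**Proof of Theorem 3.** Assume (i). By Lemma 3(a), $L$ is regular on every tangent cone of $Z$. Hence $L\circ\pi:\mathbb R^p\to\mathbb R^l$ is a Lipschitz surjection, and $d\ge0$.

If $Z$ is a cone, Lemma 6 gives (ii) and a homogeneous Lipschitz selection $\sigma$. When $d=0$, invariance of domain shows that the homogeneous injection $\rho\circ\sigma$ is onto. Thus $\sigma(\mathbb R^l)=Z$ and $\mathcal S(q)=\{\sigma(q)\}$.

If $Z$ is a finite union of polyhedra, it has finitely many tangent cones and agrees with $z+T_Z(z)$ near each $z$. Again Lemma 6 gives (ii).

Conversely, assume (ii). Fix $z\in Z$ and $q\in\mathbb R^l$, and let $q_t=Lz+t(q-Lz)$. Consider the set of $t\in[0,1]$ for which $\mathcal S(q_t)$ contains a point within distance $\gamma t|q-Lz|$ of $z$. This set contains $0$, and it is closed because $Z$ is closed. Its largest element is $1$, since otherwise a selection through the corresponding point would allow us to increase $t$. Thus (2) holds globally with $\kappa=\gamma$, which is (i). ∎

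The next result is the local, nonlinear form of Theorem 3. It also shows that, at a dense set of solutions, the system can be completed to a square one with a Lipschitz inverse.

**Theorem 4** *Assume (A) or (B). Let $G$ be $C^1$ and $\bar z\in Z$. The following are equivalent:*

*(i) $\mathcal S$ has the Aubin property at $(G(\bar z),\bar z)$.*

*(ii) For some $\gamma$, there is a $\gamma$-Lipschitz selection through every $z\in Z$ near $\bar z$.*

*If these hold, then $d\ge0$, and every $z\in Z$ near $\bar z$ is a limit of points $z'\in\mathcal S(G(z))$ with the following property: for some linear $E:\mathbb R^\nu\to\mathbb R^d$, the map $(G,E)$ is bi-Lipschitz from a neighborhood of $z'$ in $Z$ onto an open subset of $\mathbb R^p$. If $d=0$, the point $\bar z$ itself has this property.*

**Proof.** The equivalence, the inequality $d\ge0$, and the last sentence follow from Lemma 3 and from Theorem 3 applied to $T_Z(\bar z)$.

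Take a small open ball about $z$ in which $G$ is regular at every point of $Z$. Among the points of $\mathcal S(G(z))$ in this ball, choose $z'$ to maximize $\dim\operatorname{lin}T_Z(z')$. Put $T=T_Z(z')$ and $L=G'(z')$. We claim that

$$T\cap\ker L\subseteq\operatorname{lin}T. \tag{6}$$

Suppose that $w\in T\setminus\operatorname{lin}T$ and $Lw=0$. With $\Theta$ as in Lemma 2, we have $G(\Theta(tw))=G(z')+o(t)$. By regularity there are points $\Theta(w_t)\in\mathcal S(G(z))$ with $w_t\in T$ and $w_t=tw+o(t)$. For small $t>0$, they lie in the ball and $w_t\notin\operatorname{lin}T$. Now $T_Z(\Theta(w_t))$ is an invertible linear image of $T_T(w_t)$, so Lemma 2(c) contradicts the choice of $z'$.

This proves (6). Lemma 6(b) supplies $E$, and Lemma 3(c) applies to $(G,E)$. ∎

We now show that the restriction in (B) is exact, and identify the obstruction in the remaining dimensions. We need a standard descent criterion.

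**Lemma 7** *Let $f:\mathbb R^j\to\mathbb R^l$ be piecewise affine. If $\langle u,f\rangle$ has no local maximizer for any $u\ne0$, then $f$ is onto and $f^{-1}$ is Lipschitzian.*

**Proof.** There are only finitely many functions $f'(x;\cdot)$. By compactness there is $c>0$ such that, for every $x$ and every unit $u$, some unit $v$ satisfies $\langle u,f'(x;v)\rangle\ge2c$. Given $x_0$ and $q$, let $x$ minimize $|f(x)-q|+c|x-x_0|$. If $f(x)\neq q$, taking $u$ in the direction of $q-f(x)$ gives a descent direction. Hence $f(x)=q$ and $c|x-x_0|\le|f(x_0)-q|$. ∎

**Theorem 5** *Consider the map (1) with $Z=\psi^{-1}(0)$ and $\psi$ admissible.*

*(a) For all $l$ and $d$, condition (ii) of Theorem 3 holds if and only if condition (i) holds and every $\mathcal S(q)$ has dimension $d$ near each of its points.*

*(b) For every $l\ge3$ and $d\ge1$, there are a homogeneous admissible $\psi$ and a matrix $L$ for which (i) holds, but $\mathcal S$ has no continuous selection on any neighborhood of $0$.*

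**Proof.** (a) Assume (i) and the dimension condition. The induction in Lemma 6, started at a tangent cone of $Z$, involves only tangent cones of $Z$. The restrictions in (B) were used only to obtain $\dim X=l$ in Step 3. For $T=T_Z(z)$, the subspace $V$ of that step agrees with $\mathcal S(Lz)-z$ near $0$. Hence $\dim V=d$ and $\dim X=l$, and (ii) follows as before.

Conversely, assume (ii). The proofs of (i) and of (6) did not use these restrictions. So (i) holds, and the points $z'$ satisfying (6) are dense in each $\mathcal S(q)$. At such a point, let $\sigma$ be a Lipschitz selection. For small $\varepsilon>0$, the map $u\mapsto\sigma(q+\varepsilon u)-z'$ is acute for $L$ on $T_Z(z')$. Lemma 5, applied to the map $g$ of Step 3, gives $\dim V=d$. Thus $\mathcal S(q)$ has local dimension $d$ on a dense subset. Being a finite union of polyhedra, it has local dimension $d$ everywhere.

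(b) We construct a polyhedral version of the cone over the Hopf fibration, a classical singularity (see [6]). Define $Q:\mathbb R^4=\mathbb C^2\to\mathbb C\times\mathbb R=\mathbb R^3$ by

$$Q(\zeta_1,\zeta_2)=(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2).$$

Its components are traceless quadratic forms, and it restricts to a submersion of $\mathbb S^3$ onto $\mathbb S^2$. For $|x|=1$, rotational symmetry gives

$$\int_{\mathbb S^3}|\langle\theta,x\rangle|\,\theta\theta^T\,d\theta=\alpha I+c\,xx^T,\qquad c=\tfrac12\int_{\mathbb S^3}(|\theta_1|-|\theta_2|)(\theta_1^2-\theta_2^2)\,d\theta>0.$$

Consequently, for $x\ne0$,

$$F(x):=\int_{\mathbb S^3}|\langle\theta,x\rangle|\,Q(\theta)\,d\theta=c\,\frac{Q(x)}{|x|},$$

and $F'(x)=\int\operatorname{sgn}\langle\theta,x\rangle\,Q(\theta)\theta^T\,d\theta$ has rank three.

Partition $\mathbb S^3$ into finitely many measurable pieces with nonempty interiors, diameters less than $\delta$, and measures $\mu_i$. Choose a point $\theta^i$ in each piece so that any three are linearly independent. Put

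$$f(x)=\sum_i\mu_i\,|\langle\theta^i,x\rangle|\,Q(\theta^i).$$

The hyperplanes $(\theta^i)^\perp$ define a subdivision for $f$. A face of codimension two lies in only two of them, so the branching number is four.

As $\delta\to0$, we have $f(x)\to F(x)$ and $f'(x;v)\to F'(x)v$, uniformly in unit vectors $x,v$. For the second limit, note that the pieces within distance $\delta$ of $x^\perp$ have total measure $O(\delta)$, while $\operatorname{sgn}\langle\theta,x\rangle$ is constant on each other piece.

For small $\delta$, it follows that $f^{-1}(0)=\{0\}$ and that no $\langle u,f\rangle$ with $|u|=1$ has a local maximizer. At $x\neq0$ this uses the rank of $F'$, and at $0$ it uses $F(\mathbb S^3)=c\,\mathbb S^2$. By Lemma 7, $f$ is onto and $f^{-1}$ is Lipschitzian; in particular, $f$ is open. A continuous right inverse of $f$ near $0$ would give an acute map, which Lemma 5 excludes because $4>3$.

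Finally, for $x=(x^1,x^2,x^3)\in\mathbb R^4\times\mathbb R^{l-3}\times\mathbb R^{d-1}$ and $y\in\mathbb R^l$, set

$$\psi(x,y)=y-(f(x^1),x^2),\qquad L(x,y)=y.$$

Then $\psi$ is admissible, $p=l+d$, and (i) holds. A continuous selection near $0$, restricted to $\mathbb R^3\times\{0\}$, would give a continuous local right inverse of $f$. ∎

## 4 Applications

We apply the results under hypothesis (A) to nonsquare forms of the three problems treated in [15].

### 4.1 The horizontal problem

Let $K\subseteq\mathbb R^n$ be a finite product of polyhedral, second-order, and positive semidefinite cones, and let $K^*=-K^\circ$. For $A,B\in\mathbb R^{m\times n}$, let $\mathcal S(q)$ be the solution set of

$$Ax-By=q,\qquad x\in K,\quad y\in K^*,\quad\langle x,y\rangle=0.$$

**Theorem 6** *The following are equivalent:*

*(a) $\mathcal S$ is nonempty-valued and Lipschitzian on $\mathbb R^m$.*

*(b) There are selections with a common Lipschitz constant through all solutions.*

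*In that case $m\le n$, and $\mathcal S$ has a homogeneous Lipschitz selection on $\mathbb R^m$. Moreover, a dense relatively open subset of each $\mathcal S(q)$ is a Lipschitz manifold of dimension $n-m$.*

**Proof.** The conditions on $x$ and $y$ say that $(x,-y)\in\operatorname{gph}N_K$. Apply Lemma 1 and Theorems 3 and 4. ∎

The selections in (b) cannot always be defined on all of $\mathbb R^m$, as the next example shows.

**Example.** Let $K=\mathbb R^3_+$ and

$$A=\begin{bmatrix}1&1&1\\0&1&-1\end{bmatrix},\qquad B=\begin{bmatrix}-1&2&2\\0&-1&1\end{bmatrix}.$$

Writing $x=z^+$ and $y=z^-$ for the positive and negative parts of $z$, the problem becomes $f(z)=q$ with

$$f(z)=\big(|z_1|+z_2^+-2z_2^-+z_3^+-2z_3^-,\ \ |z_2|-|z_3|\big).$$

We have $\langle u,f(z)\rangle=\sum_i(\alpha_iz_i^++\beta_iz_i^-)$, where the pairs $(\alpha_i,\beta_i)$ are

$$(u_1,u_1),\qquad(u_1+u_2,\,u_2-2u_1),\qquad(u_1-u_2,\,-u_2-2u_1).$$

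There is no local maximizer if some pair has two nonzero entries, at least one of them positive. The first pair qualifies when $u_1>0$, and one of the others does when $u_1=0$ and $u_2\neq0$. When $u_1=-1$, the second qualifies for $u_2>-2$, $u_2\ne1$, and the third for $u_2<2$, $u_2\ne-1$. By Lemma 7, condition (a) holds.

Suppose that a continuous right inverse $\sigma$ of $f$ on $\mathbb R^2$ satisfies $\sigma(1,0)=(0,\frac12,\frac12)$. On the half-plane $q_2>0$, the component $\sigma_2$ never vanishes, so it is positive. Likewise $\sigma_3>0$ on $q_2<0$. Hence both components are nonnegative at $(-1,0)$. This gives $f_1(\sigma(-1,0))\ge0$, a contradiction.

In this example $f^{-1}(0)$ is a nonconvex cone, and Clarke's generalized Jacobian of $f$ at $0$ contains a matrix with zero second row. Thus the convexity and rank conditions mentioned in the Introduction both fail.

### 4.2 The vertical problem

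For $M_1,\dots,M_k\in\mathbb R^{m\times n}$ and $\mathbf q=(q_1,\dots,q_k)$, let $\Phi(\mathbf q)$ be the solution set of

$$(M_1x+q_1)\wedge\cdots\wedge(M_kx+q_k)=0,$$

where $\wedge$ is the componentwise minimum.

**Theorem 7** *The map $\Phi$ is nonempty-valued and Lipschitzian if and only if there are local selections with a common Lipschitz constant through all points of its graph. In that case $m\le n$, and $\Phi$ has a homogeneous Lipschitz selection on $\mathbb R^{mk}$.*

**Proof.** The equation $y^1\wedge\cdots\wedge y^k=0$ holds exactly when

$$y^j=w^1+\cdots+w^{j-1}+v^j\quad(j<k),\qquad y^k=w^1+\cdots+w^{k-1}$$

for some vectors with $v^j\wedge w^j=0$. These vectors are unique. Indeed, with $c^j=y^j\wedge\cdots\wedge y^k$, they are $v^j=y^j-c^j$ and $w^j=c^{j+1}-c^j$.

Substituting $y^j=M_jx+q_j$ gives a horizontal problem with $mk$ equations over the cone $\mathbb R^n\times\mathbb R_+^{m(k-1)}$. The added variables are Lipschitz functions of $(x,\mathbf q)$, so Theorem 6 applies. ∎

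### 4.3 The mixed problem and generalized equations

Let $C\subseteq\mathbb R^n$ satisfy the hypothesis of Lemma 1, and let $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ be $C^1$. Put

$$\Psi(q)=\{(x,t):\ q\in F(x,t)+N_C(x)\}.$$

When $F$ is affine and $C=\mathbb R^r\times\mathbb R_+^{n-r}$, this is a mixed linear complementarity problem with $d$ additional free unknowns.

**Theorem 8** *The map $\Psi$ has the Aubin property at a point of its graph if and only if there are local selections with a common Lipschitz constant through all nearby points of the graph.*

**Proof.** Take $Z=\operatorname{gph}N_{C\times\mathbb R^d}$, whose points are $(x,t,y,0)$ with $y\in N_C(x)$, and let $G=F(x,t)+y$. On solutions, $y=q-F(x,t)$ is a locally Lipschitz function of $(q,x,t)$. Hence each of the two properties holds for $\Psi$ exactly when it holds for $\mathcal S$. Now apply Lemma 1 and Theorem 4. ∎

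## 5 Concluding Remarks

Under hypothesis (A) or (B), the existence of uniformly Lipschitz branches through all solutions takes the place of uniqueness in nonsquare problems. Two questions remain. First, we do not know whether the assumption on the normal cones of $C$ can be dropped from Theorem 8 when $d>0$, as it can when $d=0$ [12]. Lemma 4 does not need this assumption, but our induction does. Second, the constant $\gamma$ comes from a compactness argument, and we have no bound for it in terms of the Lipschitz constant of $\mathcal S$.
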